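# Sharp bounds on the gain from solving the consumer surplus equation with an endogenous price

Claude

*Autonomous unpublished manuscript*

**Abstract**

Exact consumer surplus solves a differential equation driven by demand, and solving this equation is expected to improve on the slow rate of nonparametric instrumental regression. This paper finds the limits of that improvement. Demand is bounded away from zero and Hölder of order $s\ge1$, income is exogenous, and the joint law of price, income and instrument is known. Let $\rho_g$ be the minimax exponent for demand, in $L_2$ over price at the worst income, and $\rho_S$ that for the surplus, at the worst price change and income. If the strength of the instrument is comparable across incomes, then $|\rho_S-\rho_g|\le\rho_g/(2s+1)$, without any completeness, eigenvalue or link condition. The constant is best possible in both directions, even for smooth densities. No such instrument gives a larger ratio $\rho_S/\rho_g$ than an exogenous price does, and some make the surplus strictly harder to estimate than demand. When strength may vary freely with income, we determine the exact set of attainable pairs $(\rho_g,\rho_S)$.

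Keywords: Nonparametric instrumental regression, exact consumer surplus, minimax lower bound

JEL classifications: Primary C14; secondary C36

## 1 Introduction

This paper asks how much easier it can be to estimate exact consumer surplus than the demand function behind it. Let $g(p,y)$ be demand at price $p$ and income $y$. The exact surplus of a change from $p$ to $p^1$ (Hausman (1981)) solves

$$S_y'(p)=-g(p,y-S_y(p)),\qquad S_y(p^1)=0. \tag{1.1}$$

With an exogenous price, solving (1.1) averages the errors of a demand estimator along a curve and improves its rate (Hausman and Newey (1995), Vanhems (2006); see Koltchinskii, Sakhanenko, and Cai (2007) for general vector fields). For smoothness $s$ and uniform regressors, the rate $n^{-s/(2s+2)}$ becomes $n^{-s/(2s+1)}$.

Vanhems (2010) treats an endogenous price by inserting the estimator of Hall and Horowitz (2005) in (1.1). She reports that the exponent of the rate is multiplied by $1+2\nu/(2\beta-1)$, where $\beta$ measures the regularity of demand and $\nu>1/2$ the smoothing due to the equation. The value of $\nu$ depends on the eigenfunctions of the instrumental operator. This leaves open how large the gain can be for a favorable instrument, and whether there is always a gain.

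We answer both questions for Hölder classes of order $s\ge1$, with demand bounded away from zero and income exogenous. The law of price, income and instrument, called the design, is known to the statistician. Write $\rho_g$ and $\rho_S$ for the minimax exponents of demand and surplus, defined in Section 2. Our main result is that

$$\frac{2s}{2s+1}\,\rho_g\;\le\;\rho_S\;\le\;\frac{2s+2}{2s+1}\,\rho_g \tag{1.2}$$

whenever the instrument has comparable strength at all incomes. The upper constant is exactly the exogenous ratio. It already bounds the exponent for a single number, the surplus of the full price change at one income. Neither constant can be improved, even among smooth densities with income independent of price and instrument. Without comparable strength the ratio can reach $(s+1)/s$, and we find all attainable pairs of exponents.

The closest lower bounds are those of Chen and Gao (2026), for integrals of an instrumental regression over a submanifold. The linearized surplus has this form. Chen and Christensen (2018) develop inference for plug-in sieve estimators of the surplus. Minimax results are given by Chen and Reiss (2011) for the structural function, by Breunig and Johannes (2016) for linear functionals, and by Shen et al. (2025) in the presence of exogenous covariates. These rate results prescribe the degree of ill-posedness relative to a fixed basis or smoothness scale. Inequality (1.2) needs no such prescription, and we know of no earlier sharp comparison of this kind. None is possible for general functionals, which may be estimable at rate $n^{-1/2}$ when the structural function is not even identified (Severini and Tripathi (2012)).

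Section 2 defines the model and the risks. Section 3 introduces the quantities that govern them. Section 4 lists the assumptions and states the results, and Section 5 describes the extremal designs. Proofs are in the appendix.

## 2 Model Specification

### 2.1 The demand equation

We observe quantity $Q$, price $P$, income $Y$ and an instrument $W$, with $(P,Y)\in[0,1]^2$ and

$$Q=g(P,Y)+U,\qquad E(U|Y,W)=0. \tag{2.1}$$

Put $T\delta=E\{\delta(P,Y)|Y,W\}$. We write $\|T\delta\|$ for its root mean square, and $\|\phi\|$ for the $L_2[0,1]$ norm of a function of price. Because income is among the conditioning variables, $T(\zeta\delta)=\zeta\,T\delta$ for every bounded function $\zeta$ of income. Moreover,

$$\|T\delta\|^2=\int_0^1N_y(\delta(\cdot,y))^2\,dy,\qquad N_y(\phi)^2=f_Y(y)\,E\big[\{E(\phi(P)|Y,W)\}^2\,\big|\,Y=y\big]. \tag{2.2}$$

The seminorm $N_y$ describes the strength of the instrument at income $y$.

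For $s\ge1$ let $k=\lceil s\rceil-1$. The norm $\|u\|_{C^s}$ is the sum of the sup norms of the derivatives of order at most $k$ and the $(s-k)$-Hölder constants of those of order $k$. It dominates the Lipschitz constant of $u$. Demand ranges over a class $\mathcal G$ whose members satisfy $\|g\|_{C^s}\le L$ and $g\ge l>0$.

### 2.2 The surplus equation

The compensated path $\gamma(p)=y-S_y(p)$ solves $\gamma'=g(p,\gamma)$ with $\gamma(p^1)=y$. A triple $(p,p^1,y)$ is *admissible* for $g$ if the path stays in $[0,1]$ between $p^1$ and $p$. We fix a reference demand $g_0$ with a compensated path $\gamma_0:[0,1]\to\,]0,1[$, and put $y_0=\gamma_0(0)$.

### 2.3 Minimax risks

For a given design, define

$$R_g(n)^2=\inf_{\hat g}\ \sup\ \sup_y E\|\hat g(\cdot,y)-g(\cdot,y)\|^2,$$

$$R_S(n)^2=\inf_{\hat S}\ \sup\ \sup_{(p,p^1,y)\text{ admissible}}E\{\hat S_y(p)-S_y(p)\}^2 .$$

The first supremum is over $g\in\mathcal G$ and the error laws allowed by [H1] below. Estimators may use the design. The demand loss is that of Hall and Horowitz (2005).

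Let $R_0(n)\le R_S(n)$ be the risk for the single triple $(1,0,y_0)$, over those $g$ for which it is admissible. The exponent of a risk $R$ is $\sup\{\rho\ge0:R(n)=O(n^{-\rho})\}$. This defines $\rho_g$, $\rho_S$ and $\rho_0$.

## 3 Estimation and identification

The perturbations of demand that $n$ observations cannot reliably detect are those in

$$\mathcal D(t)=\{\delta:\ \|\delta\|_{C^s}\le1,\ \|T\delta\|\le t\},\qquad t=n^{-1/2}.$$

Measuring a functional on such a set is the modulus of continuity method of Donoho and Liu (1991) and Donoho (1994). It does not require $T$ to be injective.

### 3.1 Consumer demand

The value $g(p,y)$ can be estimated with an error of the order of

$$\omega_t(p,y)=\sup_{\delta\in\mathcal D(t)}\delta(p,y).$$

### 3.2 Exact consumer surplus

Let $\Gamma$ be the set of functions from a subinterval of $[0,1]$ to $[0,1]$ whose difference quotients lie in $[l,L]$. It contains every compensated path. Put

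$$\bar\Omega(t)=\sup_{\gamma\in\Gamma}\ \sup_{\delta\in\mathcal D(t)}\int|\delta(p,\gamma(p))|\,dp,$$

$$\Omega_0(t)=\sup\Big\{\int_0^1\delta(p,\gamma_0(p))\,dp:\ \delta\in\mathcal D(t),\ \delta\ge0\text{ along }\gamma_0\Big\}.$$

Our surplus estimator uses no preliminary estimate of $g$. It runs Picard's iteration for (1.1), estimating each integral directly from a fresh subsample. The subsample sizes grow geometrically, a device familiar from multilevel Monte Carlo. No linearization remainder arises.

## 4 Comparison of the two rates

### 4.1 Assumptions

- [H1] The observations are independent and identically distributed, (2.1) holds, and $E(U^2|Y,W)\le\sigma^2$ for a fixed $\sigma>0$.
- [H2] $(P,Y)$ has a bounded density on $[0,1]^2$.
- [H3] $s\ge1$, and every $g\in\mathcal G$ satisfies $\|g\|_{C^s}\le L$ and $g\ge l>0$.
- [H4] $\mathcal G$ contains a $C^s$ ball around $g_0$, and $g_0$ has a compensated path $\gamma_0:[0,1]\to\,]0,1[$.
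- [H5] There are a seminorm $N$ and a constant $C_0$ such that $C_0^{-1}N\le N_y\le C_0N$ on $C[0,1]$ for almost every $y\in[0,1]$.

**Remark 4.1.**

- An example for [H4] is $g_0=(2-p)/4$ with $y_0=1/4$. A small ball around it satisfies the Slutsky inequality, which may therefore be imposed on $\mathcal G$.
- [H5] is the comparable strength condition. It holds if $Y$ is uniform and independent of $(P,W)$, whatever the law of $(P,W)$. It also holds under any two-sided link condition whose scale and constants do not depend on income.

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the model but not on $n$.

### 4.2 Theoretical properties

**THEOREM 4.1.** *Under [H1]–[H4], with $t=n^{-1/2}$,*

$$c\sup_y\sup_{\delta\in\mathcal D(t)}\|\delta(\cdot,y)\|\le R_g(n)\le C\sup_y\|\omega_t(\cdot,y)\|, \tag{4.1}$$

$$c\,\Omega_0(t)\le R_0(n)\le R_S(n)\le C\,\bar\Omega(t). \tag{4.2}$$

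These bounds turn the comparison into a deterministic problem. We first allow the strength of the instrument to vary freely with income.

**THEOREM 4.2.** *Assume [H1], [H3] and [H4]. As the design ranges over those satisfying [H2], the pairs $(\rho_g,\rho_S)$ that occur are exactly those with*

$$0\le\rho_g\le\frac s{2s+2},\qquad \frac{2s\rho_g}{2s+1-2\rho_g}\le\rho_S\le\min\Big\{\frac{s+1}s\rho_g,\ \frac s{2s+1}\Big\}. \tag{4.3}$$

The factor $(s+1)/s$ comes from a simple interpolation argument and corresponds to gaining one full derivative. The main theorem shows that this gain is unavailable under [H5].

**THEOREM 4.3.** *Assume [H1]–[H5].*

*(i) For each $0\le\rho<s/(2s+1)$ there is a constant $C$ such that, for all $n\ge1$ and $\epsilon>0$,*

$$R_0(m)\le\epsilon\,(n/m)^\rho\ \text{ for all }1\le m\le n\quad\Longrightarrow\quad R_g(n)\le C\epsilon^{(2s+1)/(2s+2)}.$$

*(ii) The exponents satisfy*

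$$\frac{2s}{2s+1}\rho_g\le\rho_S\le\rho_0\le\frac{2s+2}{2s+1}\rho_g .$$

**THEOREM 4.4.** *Assume [H1], [H3] and [H4]. The following designs exist, each with $(P,Y)$ uniform and $Y$ independent of $(P,W)$, so that [H2] and [H5] hold.*

*(i) For every value in $]0,s/(2s+2)]$, a design with this value of $\rho_g$ and with $\rho_S=\frac{2s+2}{2s+1}\rho_g$.*

*(ii) For every integer $r$, a design with a positive $C^r$ density on $[0,1]^3$, injective $T$, and $\rho_S=\frac{2s+2}{2s+1}\rho_g>0$.*

*(iii) For every integer $r$ and every $\varepsilon>0$, a design with a positive $C^r$ density, injective $T$, and $0<\rho_S<(\frac{2s}{2s+1}+\varepsilon)\rho_g$.*

Some comments follow.

- Theorem 4.3(i) also covers severe ill-posedness. If $R_0(n)=O((\log n)^{-\kappa})$, then $R_g(n)=O((\log n)^{-\kappa(2s+1)/(2s+2)})$. If $R_0(n)\to0$, then $R_g(n)\to0$. Both follow by taking $\rho>0$ and $\epsilon=\max_{m\le n}(m/n)^\rho R_0(m)$.

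- The mechanism is that a compensated path visits each income only once. A perturbation hidden from the instrument remains hidden when multiplied by a function of income. That function can be chosen to remove all cancellation along the path.

- Theorem 4.2 of Vanhems (2010) rests on her condition (4.3), which replaces the path by a line of constant income. This replacement changes the problem. If $(P,Y)$ is uniform and $W$ is constant, then $\int_0^1g(p,y)dp=E(Q|Y=y)$ is an ordinary regression. Yet demand is not identified, so $R_0(n)$ does not tend to zero.

- Under the usual correspondence $s=\beta-1/2$, the factor in that theorem exceeds $1+1/(2s)$, and hence our upper constant. There is no formal conflict, since the function classes differ and the hypotheses of that theorem, in the January 2010 version, cannot all hold. Its [A2], [A3] and [A6] make the expansion of the weight $m_y(p,t)$ a uniformly convergent series of continuous functions, whereas $m_y$ jumps across $t=p$.

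## 5 Extremal designs and concluding remarks

Two families of designs are used.

*Price experiments.* Let $(P,Y)$ be uniform. Given $(P,Y)$, let $W=P$ with probability $\pi(P,Y)\le1/2$, and $W=-1$ otherwise. Price is thus exogenous in an observed subpopulation. Letting $\pi$ vanish on a curve gives a two-dimensional analogue of the degenerate designs of Gaïffas (2005). A line of constant income gives the upper boundary of (4.3), and a compensated path gives the lower boundary. A line of constant price gives the upper constant in (1.2). These designs have no joint density.

*Smooth designs.* Here the density is $1+\sum_e\mu_ee(p)e(w)$ for an orthonormal system, and a few weak directions $e$ have much smaller $\mu_e$ than the others. For Theorem 4.4(iii), each weak direction is a local spike plus a widely spread oscillation. The oscillations use up the Hölder norm, so only a bounded number of spikes of a given width can be hidden at full height at one income. Demand is then accurately estimable in $L_2$. However, a different spike can be hidden at each income, exactly where the compensated path passes.

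To conclude, under [H1]–[H5] solving the surplus equation changes the minimax exponent by at most the fraction $1/(2s+1)$, in either direction. Two matters are left open. The first is the exact set of pairs under [H5], of which we have found the upper boundary and the best linear lower bound. The second is the cost of an unknown design. All our lower bounds on risk remain valid in that case, so Theorem 4.3 still bounds the surplus exponent in terms of the known-design demand exponent. Our estimators, however, use the design.

## A Proofs

We use three standard facts about $C^s$ on $[0,1]$ or $[0,1]^2$. They follow from Taylor's formula, the equivalence of norms on polynomials of degree $k$, and the Leibniz and chain rules.

- (F1) Let $B$ be an interval or square of side $h$, and $B'\subset B$ another of side at least $ch$. Then
$$\sup_B|u|\le C\Big\{h^s\|u\|_{C^s}+\Big(|B|^{-1}\int_{B'}u^2\Big)^{1/2}\Big\}.$$
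The Lipschitz constant of $u$ on $B$ is at most $C(h^{s-1}\|u\|_{C^s}+h^{-1}\sup_B|u|)$.

- (F2) Let $\zeta$ be a smooth function of one coordinate with $|\zeta^{(i)}|\le Ch^{-i}$ for $i\le k+1$, vanishing outside an interval $J$ of length comparable to $h$. Then $\|\zeta u\|_{C^s}\le C(\|u\|_{C^s}+h^{-s}M)$, where $M$ is the supremum of $|u|$ when that coordinate lies in $J$.

- (F3) We have $\|uv\|_{C^s}\le C(\|u\|_\infty\|v\|_{C^s}+\|u\|_{C^s}\|v\|_\infty)$. A sum of functions with disjoint supports has norm at most $C$ times the largest of their norms. Composition with $\gamma_0^{-1}$ is bounded on $C^s$.

Taking $h$ to be a small multiple of $\|\phi\|_\infty^{1/s}$ in (F1) gives, in one variable,

$$\|\phi\|\ge c\,\|\phi\|_\infty^{(2s+1)/(2s)}\qquad\text{if }\|\phi\|_{C^s}\le1. \tag{A.1}$$

### A.1 Proof of Theorem 4.1

**Lower bounds.** We use the Gaussian reduced-form construction of Chen and Reiss (2011). Fix a small $\kappa>0$. For $\delta\in\mathcal D(t)$ and $\vartheta\in\{0,1\}$, let

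$$Q=g_0(P,Y)+\vartheta\kappa\,T\delta+V, \tag{A.2}$$

where $V\sim N(0,\sigma^2/2)$ is independent of $(P,Y,W)$. This is model (2.1) with $g=g_0+\vartheta\kappa\delta\in\mathcal G$ and $U=V+\vartheta\kappa(T\delta-\delta)$. It satisfies [H1] if $\kappa^2\le\sigma^2/2$.

The Kullback–Leibler divergence between the two samples is $n\kappa^2\|T\delta\|^2/\sigma^2\le1/2$. By the two-point bound (Tsybakov (2009), Theorem 2.2), the minimax root mean square error for any parameter is at least $c$ times the distance between its two values. This gives the first inequality in (4.1).

Let $\gamma$ and $\tilde\gamma$ be the paths of $g_0$ and $g_0+\kappa\delta$ from the same point $(p^1,y)$. Their difference $u=\tilde\gamma-\gamma$ satisfies $u'=\alpha(p)u+\kappa\delta(p,\gamma(p))$ for a function $\alpha$ with $|\alpha|\le L$. Hence, while both paths remain in the square,

$$u(p)=\kappa\int_{p^1}^p\exp\Big(\int_q^p\alpha\Big)\,\delta(q,\gamma(q))\,dq. \tag{A.3}$$

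Take $\gamma=\gamma_0$ and $p^1=0$. Since $|u|\le\kappa e^L$, the perturbed path stays in the square for small $\kappa$. If $\delta\ge0$ along $\gamma_0$, then $u(1)\ge\kappa e^{-L}\int\delta(p,\gamma_0(p))dp$. Thus $R_0(n)\ge c\,\Omega_0(t)$.

**Linear functionals.** Let $\Lambda$ be a bounded linear functional on $C^s$, and put $\omega=\sup_{\mathcal D(t)}\Lambda\delta$. By homogeneity,

$$|\Lambda\delta|\le\omega(\|\delta\|_{C^s}+\|T\delta\|/t).$$

Extend $\Lambda$ from the graph of $T$ to $C^s\times L_2(Y,W)$ by the Hahn–Banach theorem. This gives $\psi(Y,W)$ with

$$E\psi^2\le\omega^2/t^2,\qquad|\Lambda\delta-E(\psi\,T\delta)|\le\omega\|\delta\|_{C^s}.$$

The estimator $n^{-1}\sum_i\psi(Y_i,W_i)Q_i$ of $\Lambda g$ has bias at most $L\omega$ and variance at most $(L^2+\sigma^2)\omega^2$.

Apply this to point evaluations on a price grid of mesh at most $t$, and extend the estimates as a step function. Since $g$ and $\omega_t$ are Lipschitz and $\omega_t\ge t$, the second inequality in (4.1) follows.

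**Picard's iteration.** Put $\epsilon=\bar\Omega(t)\ge t$. We may assume $n\ge2$. Fix a triple $(p^0,p^1,y)$ and let $I$ be the interval between the two prices. Let $\Gamma_I$ consist of the members of $\Gamma$ defined on $I$ with $\gamma(p^1)=y$. If the triple is admissible, the true path $\gamma^*$ lies in $\Gamma_I$ and is a fixed point of

$$(F\gamma)(p)=y+\int_{p^1}^pg(q,\gamma(q))\,dq .$$

Use the norm $\|u\|_*^2=\int_Ie^{-16L|p-p^1|}u(p)^2dp$. By Young's convolution inequality, $F$ has Lipschitz constant at most $1/8$. Fix a finite $\epsilon$-net of the compact set $\Gamma_I$.

Take disjoint subsamples of sizes $\lfloor n2^{-i}\rfloor$, for $1\le i\le m=\lfloor\log_2n\rfloor$. For given $\gamma$, each value $(F\gamma)(p)-y$ is a linear functional of $g$. Also, $\bar\Omega(\lambda t)\le\lambda\bar\Omega(t)$ for $\lambda\ge1$. Subsample $i$ therefore estimates each value with root mean square error at most $C2^{i/2}\epsilon$. Using a grid of mesh at most $\epsilon$, it estimates $F\gamma$ in $\|\cdot\|_*$ to the same order.

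Start from any $\hat\gamma_m$ in the net. For $i=m,\dots,2$, estimate $F\hat\gamma_i$ from subsample $i$, and let $\hat\gamma_{i-1}$ be a nearest point of the net. Its distance to $\gamma^*$ is at most $\epsilon$ plus twice that of the estimate. Since $\hat\gamma_i$ is independent of subsample $i$, the errors $x_i=(E\|\hat\gamma_i-\gamma^*\|_*^2)^{1/2}$ satisfy

$$x_{i-1}\le x_i/4+C2^{i/2}\epsilon .$$

Hence $x_1\le4^{1-m}+C\epsilon\le C\epsilon$. Finally, estimate $(F\hat\gamma_1)(p^0)$ from subsample 1. This quantity differs from $\gamma^*(p^0)=y-S_y(p^0)$ by at most $C\|\hat\gamma_1-\gamma^*\|_*$, so $R_S(n)\le C\epsilon$. □

### A.2 Proof of Theorem 4.2

**Test functions.** Let $\xi$ be smooth and supported in $]-\frac12,\frac12[$, with $\xi(0)=1$ and $\int\xi=0$. Let $\zeta\ge0$ be smooth, nonzero and supported in $[\frac14,\frac34]$. For an integer $1/h\ge2$, define bumps and a ridge by

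$$\delta_i(p,y)=h^s\xi(p/h-i+\tfrac12)\,\xi(y/h-\tfrac12),\qquad1\le i\le1/h,$$

$$\delta_*(p,y)=h^s\zeta(\gamma_0^{-1}(y))\,\xi\big((p-\gamma_0^{-1}(y))/h\big),$$

with $\delta_*=0$ for $y$ outside the range of $\gamma_0$. All have $C^s$ norm at most $C$ and integrate to zero in $p$ at each income.

Apply (A.2) to the sums $c\sum\vartheta_i\delta_i$ with $\vartheta_i\in\{0,1\}$. At $y=h/2$, each coordinate contributes $ch^{2s+1}$ to the squared loss. Assouad's lemma (Tsybakov (2009), Theorem 2.12) gives the first implication below, and (4.2) gives the second:

$$n\max_i\|T\delta_i\|^2\le C\ \Rightarrow\ R_g(n)\ge ch^s,\qquad n\|T\delta_*\|^2\le C\ \Rightarrow\ R_0(n)\ge ch^s. \tag{A.4}$$

By [H2], $\|T\delta_i\|^2\le Ch^{2s+2}$ and $\|T\delta_*\|^2\le Ch^{2s+1}$. Therefore

$$\rho_g\le\frac s{2s+2},\qquad\rho_S\le\rho_0\le\frac s{2s+1}. \tag{A.5}$$

**Upper boundary.** Let $\delta\in\mathcal D(t)$ have $\|\delta\|_\infty=b^s$. By (F1), it keeps one sign and has modulus at least $b^s/2$ on some square of side $cb$. Paths started at the center remain in that square over a price interval of length comparable to $b$. By (A.3) and the two-point bound, $R_S(n)\ge cb^{s+1}$. Hence $\omega_t\le CR_S(n)^{s/(s+1)}$ everywhere, and (4.1) gives $\rho_S\le\frac{s+1}s\rho_g$.

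**Lower boundary.** There is nothing to prove if $\rho_g=0$. Otherwise let $0<\rho<\rho_g$ and $\theta=4s\rho/(2s+1)<1$. By (4.1), $\|\delta(\cdot,y)\|\le C\|T\delta\|^{2\rho}$ for all $y$ whenever $\|\delta\|_{C^s}\le1$. Then (A.1), homogeneity and Young's inequality give, for all $u\in C^s$ and $z>0$,

$$\|u\|_\infty\le C\|u\|_{C^s}^{1-\theta}\|Tu\|^\theta\le z\|u\|_{C^s}+Cz^{1-1/\theta}\|Tu\|. \tag{A.6}$$

Let $\delta\in\mathcal D(t)$. Cut the square into $1/b$ horizontal strips of height $b$, and let $M_i$ be the supremum of $|\delta|$ on strip $i$. Let $\zeta_i$ be a cutoff in income with values in $[0,1]$, equal to one on strip $i$ and zero beyond its neighbors. Apply (A.6) to $\zeta_i\delta$ with $z=\varepsilon b^s$. By (F2),

$$M_i\le C\varepsilon(b^s+M_{i-1}+M_i+M_{i+1})+C_\varepsilon b^{s-s/\theta}\|\zeta_iT\delta\|,$$

where missing neighbors count as zero. Sum over $i$, take $\varepsilon$ small, and use $\sum\|\zeta_iT\delta\|^2\le3t^2$. This gives

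$$b\sum_iM_i\le Cb^s(1+b^{1/2-s/\theta}t).$$

A member of $\Gamma$ stays in each strip over a price interval of length at most $b/l$. Choosing $b^{s/\theta-1/2}\asymp t$ therefore gives $\bar\Omega(t)\le Ct^{4s\rho/(2s+1-2\rho)}$. Now apply (4.2) and let $\rho\uparrow\rho_g$.

**Rates in price experiments.** For the first family of Section 5,

$$\|T\delta\|^2=\iint\pi\delta^2+\int\frac{\{\int(1-\pi)\delta\,dp\}^2}{\int(1-\pi)\,dp}\,dy .$$

If $\int\delta\,dp=0$ at each income, the numerator is $(\int\pi\delta\,dp)^2$. Cauchy–Schwarz and $\pi\le1/2$ then give

$$\|T\delta\|^2\le2\iint\pi\delta^2. \tag{A.7}$$

Let $d(p,y)$ be one of $p$, $y$ and $|y-\gamma_0(p)|$. Suppose that $\pi\ge cd^a$, with $a\ge0$, on a neighborhood of a closed horizontal band. We claim that the contributions of the band to the upper bounds in (4.1) and (4.2) have at least the following exponents.

| $d$ | demand | surplus |
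|---|---|---|
| $p$ | $\min\{\frac s{2s+2},\frac{s+1/2}{2s+2+a}\}$ | $\min\{\frac s{2s+1},\frac{s+1}{2s+2+a}\}$ |
| $y$ | $\frac s{2s+2+a}$ | $\min\{\frac s{2s+1},\frac{s+1}{2s+2+a}\}$ |
| $\lvert y-\gamma_0(p)\rvert$ | $\min\{\frac s{2s+2},\frac{s+1/2}{2s+2+a}\}$ | $\frac s{2s+1+a}$ |

Let $B$ be a square of small side $h$ containing a point $x$ of the band. The function $d$ is Lipschitz, and $\max_Bd\ge\max\{d(x),h/2\}$. So $d\ge c(d(x)+h)$ on a subsquare of side $ch$. For $\delta\in\mathcal D(t)$, (F1) gives

$$\sup_B|\delta|\le C\Big\{h^s+h^{-1}(d(x)+h)^{-a/2}\Big(\iint_B\pi\delta^2\Big)^{1/2}\Big\}. \tag{A.8}$$

Put $h_0=t^{2/(2s+2+a)}$. Taking $h=h_0\min\{1,h_0/d(x)\}^{a/(2s+2)}$ yields

$$\omega_t(x)\le Ch_0^s\min\{1,h_0/d(x)\}^{as/(2s+2)}. \tag{A.9}$$

This proves the demand entry of the second row. In the other two rows, $\{p:d(p,y)\le D\}$ has length at most $CD$. Integrating the square of (A.9) in price then gives at most

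$$C\log(1/t)\,(h_0^{2s+1}+t^{2s/(s+1)}),$$

which proves their demand entries.

Next consider a piece of a curve of $\Gamma$ in the band, of price length at most $\ell$, on which $d\ge D$. For $h\le\ell$, cover it by $C\ell/h$ squares of side $h$ with bounded overlap. By (A.8) and Cauchy–Schwarz, the integral of $|\delta|$ along it is at most

$$C\{\ell h^s+(\ell/h)^{1/2}(D+h)^{-a/2}t\}.$$

The choice $\ell=1$, $D=0$, $h=t^{2/(2s+1+a)}$ proves the surplus entry of the third row.

In the first two rows, the piece where $d\le h_0$ contributes at most $Ch_0^{s+1}$ by (A.9). On the piece where $D\le d\le2D$, with $h_0\le D\le1$, take $\ell=CD$ and $h=h_0(h_0/D)^{(a+1)/(2s+1)}$. Its contribution is at most

$$Ct^{2s/(2s+1)}D^{1-(a+1)s/(2s+1)}\le C(h_0^{s+1}+t^{2s/(2s+1)}),$$

since a power of $D$ is largest at an endpoint. There are $O(\log(1/t))$ dyadic values of $D$, so the table is proved.

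**Every pair is attained.** The design $\pi=0$ gives $(0,0)$ by (A.4). Any other pair in (4.3) has the form

$$\Big(\frac s{2s+2+a_1},\ \frac s{2s+1+a_2}\Big),\qquad a_1,a_2\ge0 .$$

Take $\pi=\frac12y^{a_1}|y-\gamma_0(p)|^{a_2}$. By (A.7), $\|T\delta_i\|^2\le Ch^{2s+2+a_1}$ and $\|T\delta_*\|^2\le Ch^{2s+1+a_2}$. So (A.4) bounds both exponents above by their target values.

Apply the second row of the table to the band $y\le y_0/2$, and the third to $y\ge y_0/2$. This gives

$$\rho_g\ge\min\Big\{\frac s{2s+2+a_1},\frac{s+1/2}{2s+2+a_2}\Big\},\qquad\rho_S\ge\min\Big\{\frac s{2s+1+a_2},\frac{s+1}{2s+2+a_1}\Big\}.$$

The two inequalities in (4.3) that link the exponents say precisely that each minimum equals its first term. □

### A.3 Proof of Theorem 4.3

For $0<b\le1$ and $\eta>0$, consider the functions of price

$$\Phi(b,\eta)=\{\phi:\ \|\phi\|_{C^s}\le1,\ \|\phi\|_\infty\le b^s,\ N(\phi)\le\eta\}.$$

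Let $\bar\phi(p)=\sup_{\phi\in\Phi(b,\eta)}\phi(p)$ be their envelope. The next lemma combines many such functions into one perturbation without cancellation along $\gamma_0$.

**LEMMA A.1.** *Under [H2]–[H5], if $0<\lambda\le\|\bar\phi\|/b^{s+1/2}$, then*

$$\Omega_0(\lambda\eta\sqrt b)\ge c\lambda^2b^{s+1},$$

*where $c$ does not depend on $b$, $\eta$ or $\lambda$.*

*Proof.* Where $\bar\phi(p)>0$, put $h(p)=(\bar\phi(p)/C_1)^{1/s}\le b$, with $C_1$ a large constant. Vitali's covering lemma selects disjoint intervals $[p_i-h_i,p_i+h_i]$, with $h_i=h(p_i)$, such that every $[p-h(p),p+h(p)]$ meets one with $h_i\ge h(p)/2$. For that index, $|p-p_i|\le3h_i$ and $\bar\phi(p)\le Ch_i^s$. Keeping finitely many intervals, we obtain

$$\Sigma:=\sum_ih_i^{2s+1}\ge c\|\bar\phi\|^2 .$$

Let $I_i$ be the intersection of interval $i$ with $[0,1]$. Its length is between $h_i$ and $2h_i$. Choose $\phi_i\in\Phi(b,\eta)$ with $\phi_i(p_i)\ge\bar\phi(p_i)/2$, and put $M_i=\max_{I_i}|\phi_i|\ge C_1h_i^s/2$.

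Let $\zeta_i$ be a cutoff with values in $[0,1]$, supported inside $I_i$ and equal to one on its middle half. For $C_1$ large, (F1) gives $\int\zeta_i\phi_i^2\ge ch_iM_i^2$. Define

$$m_i=\frac{h_i^s}{b^sM_i}\,\zeta_i\phi_i,\qquad\Delta(p,y)=\sum_im_i(\gamma_0^{-1}(y))\,\phi_i(p),$$

with $\Delta=0$ for $y$ outside the range of $\gamma_0$.

We have $\|m_i\|_\infty\le(h_i/b)^s\le1$, and $\|m_i\|_{C^s}\le Cb^{-s}$ by (F2). The terms of $\Delta$ occupy disjoint income strips, and $\|\phi_i\|_\infty\le b^s$. Hence (F3) gives $\|\Delta\|_{C^s}\le C$. By (2.2) and [H5],

$$\|T\Delta\|^2\le C\eta^2\sum_i\int m_i^2\le C\eta^2b^{-2s}\Sigma .$$

Along the path, $\Delta(p,\gamma_0(p))=\sum_ih_i^sb^{-s}M_i^{-1}\zeta_i(p)\phi_i(p)^2$. This is nonnegative, with integral at least $cb^{-s}\Sigma$.

The number $\vartheta=\lambda b^{s+1/2}/\sqrt\Sigma$ is at most $C$. For small $c$, the function $c\vartheta\Delta$ therefore lies in $\mathcal D(\lambda\eta\sqrt b)$. Its integral along $\gamma_0$ is at least $c\lambda\sqrt{b\Sigma}\ge c\lambda^2b^{s+1}$. □

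**Proof of (i).** The risks are bounded, so we may assume $\epsilon\le1$. Put $b_0=\epsilon^{1/(s+1)}$ and $b_j=2^{-j}b_0$. First,

$$\Omega_0(\lambda t)\le Cb_0^{s+1}\lambda^{2\rho}\qquad\text{for all }\lambda\ge1. \tag{A.10}$$

For $\lambda^2\le n$, this follows from the hypothesis and (4.2) at $m=\lfloor n/\lambda^2\rfloor$. For larger $\lambda$, use $\mathcal D(\lambda t)=\mathcal D(1)$.

Let $\bar\phi_j$ be the envelope of $\Phi(b_j,t/\sqrt{b_j})$. We bound $\omega_t$ by the sum of these envelopes, and then bound each envelope by the lemma.

*Decomposition in income.* Fix $y\le1/2$. The other case follows by reflection. Let $K$ be a polynomial on $[0,1/2]$ with integral one and vanishing moments of orders $1,\dots,k$. For $\delta\in\mathcal D(t)$, put

$$\phi_j(p)=\int_0^{1/2}K(z)\,\delta(p,y+b_jz)\,dz .$$

Then

$$\|\phi_j\|_{C^s}\le C,\qquad\|\phi_j-\delta(\cdot,y)\|_\infty\le Cb_j^s,\qquad N(\phi_j)\le Ct/\sqrt{b_j}.$$

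The second bound is Taylor's formula. The third uses Minkowski's inequality, Cauchy–Schwarz, [H5] and (2.2). Consequently $c(\phi_{j+1}-\phi_j)\in\Phi(b_j,t/\sqrt{b_j})$.

*The first term.* Choose $c$ so that $\phi=c\phi_0$ satisfies $\|\phi\|_{C^s}\le1$ and $N(\phi)\le t/\sqrt{b_0}$. Write $\|\phi\|_\infty=b^s$, and suppose that $b>b_0$. By (A.1), the envelope of $\Phi(b,t/\sqrt{b_0})$ has norm at least $cb^{s+1/2}$. Apply the lemma with a small constant $\lambda$, and then (A.10):

$$cb^{s+1}\le\Omega_0\big(t\sqrt{b/b_0}\big)\le Cb_0^{s+1}(b/b_0)^\rho .$$

Thus $b\le Cb_0$ in all cases, and a fixed multiple of $\phi_0$ lies in $\Phi(b_0,t/\sqrt{b_0})$. Since $\delta(\cdot,y)=\phi_0+\sum_{j\ge0}(\phi_{j+1}-\phi_j)$, we conclude that

$$\omega_t(p,y)\le C\sum_{j\ge0}\bar\phi_j(p). \tag{A.11}$$

*Summation.* Put $\lambda_j=\|\bar\phi_j\|/b_j^{s+1/2}$. If $\lambda_j>1$, the lemma and (A.10) give

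$$c\lambda_j^2b_j^{s+1}\le\Omega_0(\lambda_jt)\le Cb_0^{s+1}\lambda_j^{2\rho}.$$

So $\lambda_j\le C2^{j(s+1)/(2-2\rho)}$ for every $j$, and

$$\|\bar\phi_j\|\le Cb_0^{s+1/2}\,2^{-j\{s+1/2-(s+1)/(2-2\rho)\}}.$$

The expression in braces is positive exactly when $\rho<s/(2s+1)$. By (A.11) and (4.1),

$$R_g(n)\le Cb_0^{s+1/2}=C\epsilon^{(2s+1)/(2s+2)}.$$

**Proof of (ii).** The first inequality follows from (4.3), and the second from $R_0\le R_S$. The third is trivial if $\rho_0=0$. Otherwise take $0<\rho<\rho_0$. By (A.5), $\rho<s/(2s+1)$, so (i) applies with $\epsilon=Cn^{-\rho}$. It gives $\rho_g\ge\rho(2s+1)/(2s+2)$. Let $\rho\uparrow\rho_0$. □

### A.4 Proof of Theorem 4.4

**Part (i).** Take the price experiment with $\pi=p^a/2$ and $a\ge(s+1)/s$. The first row of the table gives $\rho_S\ge(s+1)/(2s+2+a)$.

The bump $\delta_1$ satisfies $\|T\delta_1\|^2\le Ch^{2s+2+a}$ and $\|\delta_1(\cdot,h/2)\|=ch^{s+1/2}$. By (4.1), $\rho_g\le(s+1/2)/(2s+2+a)$. Theorem 4.3 forces equality in both bounds. As $a$ varies, $\rho_g$ takes every value in $]0,s/(2s+2)]$.

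**Smooth designs.** Take an orthonormal wavelet basis of $L_2[0,1]$ of class $C^{r'}$, with $r'>\max(r,s)$ and more than $s$ vanishing moments (Cohen, Daubechies, and Vial (1993)). It consists of finitely many scaling functions and of wavelets $\psi_{ji}$, for $j\ge j_0$ and $0\le i<2^j$. At level $j$, the supports have length at most $C2^{-j}$ and bounded overlap. Moreover,

$$\|\psi_{ji}^{(m)}\|_\infty\le C2^{j(m+1/2)}\ \ (m\le r'),\qquad|\langle\phi,\psi_{ji}\rangle|\le C2^{-j(s+1/2)}\|\phi\|_{C^s}.$$

Rotate the scaling functions so that one of them is the constant 1, and give them level 0.

We use this basis in (ii) and a rotation of it in (iii). In both cases each element $e$ has a level $j(e)$, there are at most $C2^j$ elements of level $j$, and $\|e\|_{C^{r'}}\le C2^{Cj(e)}$. Some elements are declared *weak* and receive $a_e=a$. The others receive $a_e=a_0$, where $a\ge2a_0$. Put $\mu_1=1$ for the constant element, and

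$$f_{PYW}(p,y,w)=1+\sum_{e\ne1}\mu_e\,e(p)e(w),\qquad\mu_e=\varepsilon_02^{-a_ej(e)/2}.$$

For $a_0$ large and $\varepsilon_0$ small, both independent of $a$, this is a positive $C^r$ density with uniform marginals. Income is independent of $(P,W)$. Also, $N_y(\phi)^2=\sum_e\mu_e^2\langle\phi,e\rangle^2$, so $T$ is injective.

**Part (ii).** Declare the wavelets $\psi_{j0}$ weak. For $\delta\in\mathcal D(t)$, put $c_e(y)=\langle\delta(\cdot,y),e\rangle$, so that $\int c_e^2\le t^2/\mu_e^2$. For $\gamma\in\Gamma$ and $e$ of level $j$, the coefficient bound and Cauchy–Schwarz give

$$\int|c_e(\gamma(p))\,e(p)|\,dp\le C\min\{2^{-j(s+1)},\,2^{a_ej/2}t\}.$$

Summing separately over the weak elements and the others,

$$\bar\Omega(t)\le Ct^{2(s+1)/(2s+2+a)}+Ct^{2s/(2s+2+a_0)} .$$

For large $a$, it follows that $\rho_S\ge(s+1)/(2s+2+a)$.

Now let $h=2^{-j}$ and $\delta=h^{s+1/2}\psi_{j0}(p)\,\xi(y/h-\frac12)$. This function has bounded $C^s$ norm, $\|T\delta\|^2\le Ch^{2s+2+a}$ and $\|\delta(\cdot,h/2)\|=h^{s+1/2}$. We conclude as in part (i).

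**Part (iii).** For each even $j\ge j_0$, let $j'$ be the least odd integer not below $j(1+\frac1{2s})$. The map $j\mapsto j'$ is injective, and $2^{j's}\asymp2^{j(s+1/2)}$. Using a Hadamard matrix $(H_{im})$ of order $2^{j'}$, replace the wavelets of level $j'$ by

$$\chi_{ji}=2^{-j'/2}\sum_mH_{im}\psi_{j'm},\qquad0\le i<2^{j'}.$$

These functions are orthonormal, with $\|\chi_{ji}\|_\infty\le C$ and $\|\chi_{ji}\|_{C^s}\le C2^{j(s+1/2)}$. For $i<2^j$, replace the pair $\psi_{ji},\chi_{ji}$ by

$$v_{ji}^\pm=(\psi_{ji}\pm\chi_{ji})/\sqrt2,$$

and give both level $j$. The remaining $\chi_{ji}$ keep level $j'$. Declare the $v_{ji}^+$ weak.

*The surplus.* Put $b=2^{-j}$ and $\eta=b^{s+(1+a)/2}$. The functions $\pm cb^{s+1/2}v_{ji}^+$ belong to $\Phi(b,\eta)$. Bounded overlap gives $\|\max_i|\psi_{ji}|\,\|^2\ge c2^j$, while the $\chi_{ji}$ are uniformly bounded. Hence $\|\bar\phi\|\ge cb^s$ for large even $j$.

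Lemma A.1 with $\lambda=cb^{-1/2}$ gives $\Omega_0(\eta)\ge cb^s$. By (4.2) at $n=\lfloor\eta^{-2}\rfloor$,

$$\rho_S\le\frac s{a+2s+1}.$$

*Demand.* Fix an integer $J$, and let $I_y\subset[0,1]$ be an interval of length $h=2^{-J(s+2)}$ containing $y$. The statistic

$$\hat c_e=\frac1{nh\mu_e}\sum_{i=1}^nQ_i\,e(W_i)\,1\{Y_i\in I_y\}$$

has expectation $h^{-1}\int_{I_y}\langle g(\cdot,z),e\rangle\,dz$. It therefore estimates $\langle g(\cdot,y),e\rangle$ with mean square error at most $Ch^2+C/(nh\mu_e^2)$.

Use $\hat c_e$ for the weak elements of level at most $J$ and for the other elements of level at most $2J$. All of these have $\mu_e^{-2}\le C2^{aJ}$. For even $j$ with $J<j\le2J$, use the estimated coefficient of $v_{ji}^-$ for $v_{ji}^+$ as well. Set every remaining coefficient to zero.

The true coefficients of $v_{ji}^+$ and $v_{ji}^-$ differ by $\sqrt2\langle g(\cdot,y),\chi_{ji}\rangle$. The substitution thus adds a squared error of at most $C\sum_{j>J}2^{-2j's}\le C2^{-J(2s+1)}$. The omitted elements lie in the span of the wavelets of level above $2J$, and contribute at most $C2^{-4Js}$. At most $C2^{2J}$ coefficients are estimated. Altogether,

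$$R_g(n)^2\le C\{2^{-J(2s+1)}+2^{J(a+s+4)}/n\}.$$

Choosing $2^{J(a+3s+5)}\asymp n$ gives $\rho_g\ge(s+1/2)/(a+3s+5)$. Hence $\rho_S>0$ by (4.3), and

$$\frac{\rho_S}{\rho_g}\le\frac{2s}{2s+1}\cdot\frac{a+3s+5}{a+2s+1}.$$

The right side tends to $2s/(2s+1)$ as $a\to\infty$. □
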